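# A short proof of asymptotic normality for heteroscedastic measurement error regression under explicit stability conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Ma and Li proposed a spline-assisted efficient score estimator for regression with heteroscedastic covariate measurement error. We give a short proof of their asymptotic normality and efficiency theorem for the root near the true parameter. We assume a smoothness bound on the estimating functions and a growth condition linking that bound, the inverse Jacobian and the number of knots. The growth condition is automatic if both bounds are uniform in the number of knots, which is the uniform reading of the original theorem. We show, however, that the two bounds cannot both be uniform. We also show by example that if the original conditions are imposed separately for each number of knots, there may be no estimator with the claimed expansion. The original conditions therefore need strengthening, and we give a model in which ours hold.

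*Keywords:* B-splines; Efficient score; Heteroscedasticity; Measurement error; Semiparametrics

## 1. Introduction

The precision with which a covariate is measured often depends on its unobserved value. A regression analysis must then handle two unknown functions, the density of the covariate and the scale of the error.

Tsiatis and Ma [12] constructed estimating functions that remain unbiased when the covariate density is replaced by a working model. Jiang et al. [6] combined this construction with B-splines. Li et al. [8] used splines for the error scale. Their main result, Theorem 2 of [8], states that the resulting estimator is asymptotically normal, is unaffected to first order by estimation of the scale, and is efficient under a correct working model. Their proof, the only one we know, first establishes consistency, then profiles out the spline coefficients and expands twice. It imports a convergence rate and an inverse Jacobian bound from [6], which treats a different model.

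In this article, we obtain these conclusions from one differentiated identity, Chebyshev's inequality, one contraction and one Taylor expansion. The complete proof is Appendices A.1–A.3. It needs no profiling, no separate consistency argument and no result of [6] or [8]. The contraction device is due to earlier authors; see Yuan and Jennrich [14] and Kuchibhotla [7, Theorem 2.1]. The role of orthogonality is also well known [2, 9]. We expand at the true scale function itself, so that orthogonality holds exactly.

We do not prove the theorem from the printed conditions alone. We localize the root, make smoothness explicit, and track how the constants depend on the number of knots. The reason is that the Jacobian condition of [8] has two readings.

- With uniform constants, including our smoothness bound, our proof covers every knot sequence, smoothness order and working model allowed in [8]. Theorem 3 shows that this case is empty, because the problem is ill-posed, as deconvolution is [5].
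- With constants depending arbitrarily on the number of knots, the theorem is false. Theorem 4 gives a model in which no estimator has the claimed expansion. Ritov and Bickel [10] found unattainable information bounds in other models.

Our growth condition gives a statement that is both true and non-empty. We specify the model in Section 2 and the estimator in Section 3. Section 4 contains the results, and Section 5 discusses their limits.

## 2. Notation and model setup

### 2.1. Model specification

We observe $n$ independent copies of $O=(Y,W_1,W_2,Z)$. Given a latent $X\in[0,1]$ and $Z$, the response has density $f_{Y|X,Z}(y|x,z,\beta_0)$ with $\beta_0\in\mathbb R^p$, and

$$W_j=X+\sigma(X)U_j,\qquad j\in\{1,2\}.\tag{1}$$

The $U_j$ are independent of each other and of $(Y,X,Z)$. They have a known density $f_U$ with mean zero and variance one. The functions $\sigma>0$ and $f_{X|Z}$ are unknown.

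Write $\eta=(\beta,s)$ for a candidate value of $\eta_0=(\beta_0,\sigma)$, and $E_\eta$ for the corresponding expectation, with $E=E_{\eta_0}$. Put

$$\ell=\frac{\partial\ln f_{Y|X,Z}}{\partial\beta},\qquad V=2+\sum_{j=1}^2\frac{U_jf_U'(U_j)}{f_U(U_j)},$$

where $U_j=(W_j-X)/s(X)$ under $\eta$. The complete-data score in direction $(\alpha,g)$ is $\ell^\top\alpha-Vg(X)/s(X)$. As usual, $\ell$ and $V$ are taken to have finite variances and mean zero given $(X,Z)$.

### 2.2. Spline approximation

Let $B=(B_1,\ldots,B_d)^\top$ be the B-splines of order $r$ with $N$ interior knots, where $d=N+r$, and let $\mathcal S_n$ be their span. They are nonnegative, sum to one, and each is supported on at most $r$ knot intervals [4].

We write $|\cdot|$ for the Euclidean norm and use the induced norms for linear maps. Give $\mathcal E_n=\mathbb R^p\times(\mathcal S_n+\mathbb R\sigma)$ the norm $\|\eta\|=(|\beta|^2+\|s\|_\infty^2)^{1/2}$. This finite-dimensional space contains $\eta_0$. For $\theta=(\beta,\gamma)$, let $T\theta=(\beta,B^\top\gamma)$. The map $T$ is linear and $\|T\|\le1$.

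## 3. Methodology

Let $E^*_\eta$ denote expectation under a fixed working density $f^*_{X|Z}$. The estimating functions called $S^*_{\rm eff}$ and $S^*_{a,{\rm eff},\gamma}$ in [8] are

$$\psi(\eta)=E^*_\eta\{\ell-a(X,Z)-Vb(X)\mid O\},\qquad \phi(\eta)=E^*_\eta\{-VB(X)/s(X)-c(X,Z)\mid O\}.$$

The terms involving $a$, $b$ and $c$ are orthogonal projections onto the closed nuisance tangent spaces of the working model, so mean-square limits of such terms are allowed. The integral equations that determine them in [8] state that

$$E_\eta\{\psi(\eta)|X,Z\}=0,\qquad E_\eta\{\phi(\eta)|X,Z\}=0,\qquad E_\eta\{\psi(\eta)V|X,Z\}=0.\tag{2}$$

As in [8], we take (2) to be part of the definition. Stack $\psi$ and $\phi$ into $\Psi$, and let $P_n$ denote the sample mean. The estimator $\hat\theta_n=(\hat\beta_n,\hat\gamma_n)$ solves

$$P_n\Psi(T\theta)=0.\tag{3}$$

## 4. Asymptotic properties

The first five conditions are those of [8].

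- **(C1)** For each $z$, the density $f_{X|Z}(\cdot|z)$ on $[0,1]$ is bounded.
- **(C2)** $\sigma\in C^q[0,1]$ for some $q>1$.
- **(C3)** $r\ge q$.
- **(C4)** $N\ln(n)/n\to0$ and $Nn^{-1/(2q)}\to\infty$.
- **(C5)** The ratio of the longest to the shortest knot interval is bounded.

Under (C2), (C3) and (C5), there is $\gamma_0$ with $\|B^\top\gamma_0-\sigma\|_\infty=O(N^{-q})$ [4]. Put $\theta_0=(\beta_0,\gamma_0)$.

Condition (C6) of [8] asks that $E\Psi(T\theta)$ have a unique root in a neighborhood of $\theta_0$. On that neighborhood its Jacobian must be smooth, with singular values bounded above and away from zero. Condition (C7) asks for integrability of $\psi$, of $\partial\psi/\partial\gamma$, and of the products of the score for $\gamma$ with $\psi$ and with the density. We use the following instead, for all large $n$.

- **(D1)** There are $L_n\ge1$ and $F_n(O)$ with $EF_n^2\le L_n^2$ such that the ball $\{\eta\in\mathcal E_n:\|\eta-\eta_0\|<1/L_n\}$ contains $T\theta_0$. On this ball $\Psi$ has a continuous derivative $\dot\Psi$, and
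$$|\Psi(\eta_0)|\le F_n,\qquad\|\dot\Psi(\eta_0)\|\le F_n,\qquad\|\dot\Psi(\eta)-\dot\Psi(\eta_0)\|\le F_n\|\eta-\eta_0\|.$$
The identity $E_\eta\Psi(\eta)=0$ may be differentiated under the integral sign at $\eta_0$.
- **(D2)** The smallest singular value of $J=E\{\dot\Psi(T\theta_0)\}T$ is at least $\lambda_n\in(0,1]$.
- **(D3)** $\varepsilon_n\equiv L_n^3\lambda_n^{-2}(N/n)^{1/2}\to0$.

**Remark 1.** Condition (D1) is not listed in [8]. It justifies steps taken there without comment: differentiating under the integral, treating $\psi$ and its derivative as Lipschitz in $s$, and replacing sample Jacobians at random points by expectations. Condition (D2) is the lower bound in (C6) at the single point $\theta_0$.

**Theorem 1.** *Assume (C1)–(C5) and (D1)–(D3). With probability tending to one, (3) has exactly one root $\hat\theta_n$ with $|\hat\theta_n-\theta_0|\le\lambda_n/(8L_n)$. It satisfies $|\hat\theta_n-\theta_0|=O_p(L_n\lambda_n^{-1}n^{-1/2})$.*

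**Theorem 2.** *Assume (C1)–(C5) and (D1)–(D3), and let $\hat\theta_n$ be the root in Theorem 1. Then $Q=E\{\partial\psi(\eta_0)/\partial\beta^\top\}$ is invertible and*

$$\sqrt n(\hat\beta_n-\beta_0)=-Q^{-1}\sqrt n\,P_n\psi(\eta_0)+o_p(1),\tag{4}$$

*with remainder $O_p(\varepsilon_n)$. Hence $\sqrt n(\hat\beta_n-\beta_0)$ converges in distribution to $\mathcal N(0,\Sigma)$, where $\Sigma=Q^{-1}\mathrm{var}\{\psi(\eta_0)\}(Q^{-1})^\top$. If $f^*_{X|Z}=f_{X|Z}$, then $\Sigma=[E\{\psi(\eta_0)\psi(\eta_0)^\top\}]^{-1}$, the semiparametric efficiency bound.*

**Remark 2.** If $L_n$ and $1/\lambda_n$ are bounded, then (D3) follows from (C4), and the radius in Theorem 1 can be taken fixed. Theorem 2 is then the theorem of [8] with uniform constants, over the whole range of (C4). The next result shows why we do not stop at that case.

**Theorem 3.** *Under (C1)–(C5), (D1) and (D2), we have $\lambda_n=o(L_n/N)$.*

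**Remark 3.** This is not an artifact of the envelope $F_n$. The proof shows that the $\gamma$-block $G$ of the Jacobian at $\eta_0$ has smallest singular value $o(1/N)$ whenever $E|\phi(\eta_0)|^2$ is bounded. That moment bound is automatic if $f_{X|Z}/f^*_{X|Z}$ is bounded, because $\phi$ is a projection residual and $|B|\le1$. The population version of the bound $\|G^{-1}\|=O(N)$, which [8] imports from [6], then fails.

**Theorem 4.** *There are a model (1) without $Z$, with scalar $\beta_0=0$ and a correct working density, and a nonempty open set $\mathcal B\subset C^2[0,1]$ of scale functions, with the following properties.*

*(a) Take $q=2$, $r=4$ and any knots satisfying (C4) and (C5). For every $\sigma\in\mathcal B$, we have $Q\neq0$ and (C1)–(C7) hold for large $n$. Here the neighborhood and bounds in (C6) depend on $N$, and integrability in (C7) refers to a finite dominating measure.*

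*(b) No sequence of statistics $\hat\beta_n$ satisfies (4) at every $\sigma\in\mathcal B$.*

*(c) Let $\sigma\in\mathcal B$ be a polynomial. Take $q=25$, an order $r\ge25$ exceeding its degree, and $N\sim n^{1/49}$ equally spaced knots. Then (C1)–(C5) and (D1)–(D3) hold.*

## 5. Discussion

Theorem 2 rests on the last identity in (2), which removes the estimated scale from the linear term of the expansion. The growth condition controls the remaining terms. It is restrictive: by Theorem 3 it forces $N=o(n^{1/5})$, and hence $q>5/2$. We do not claim that it is sharp. Theorem 4 shows only that the printed conditions are insufficient, whatever data-based rule is used to select a root.

Theorem 1 identifies its root by proximity to $\theta_0$. If a pilot estimator has error $o_p(\lambda_n/L_n)$, the root nearest to it is this root with probability tending to one. We do not construct such a pilot.

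## Appendix

In A.1–A.4 we drop the subscript $n$ from $L$, $F$ and $\lambda$. Functions without an argument are evaluated at $\eta_0$.

### A.1. An identity and four moment bounds

Put $D=E\dot\Psi$, $D_n=P_n\dot\Psi$, $\Delta=T\theta_0-\eta_0$ and $e=\|\Delta\|$. Then $e=O(N^{-q})=o(n^{-1/2})$ by (C4). Differentiating $E_\eta\Psi(\eta)=0$ at $\eta_0$ gives

$$D(\alpha,g)=-E[\Psi\{\ell^\top\alpha-Vg(X)/\sigma(X)\}].\tag{A.1}$$

By the last identity in (2), the term in $g$ vanishes from the first $p$ rows. Thus

$$\text{the first $p$ rows of }D(\alpha,g)\text{ equal }Q\alpha,\qquad Q=-E(\psi\ell^\top).\tag{A.2}$$

Each of the $p+d$ columns of $\dot\Psi T$ has length at most $F$, and $E\Psi=0$. Chebyshev's inequality therefore gives

$$\begin{aligned}|P_n\Psi|&=O_p(Ln^{-1/2}),&\|(D_n-D)T\|&=O_p\{L(N/n)^{1/2}\},\\ |(D_n-D)\Delta|&=O_p(Len^{-1/2}),&\Pr(P_nF>2L)&\le1/n.\end{aligned}\tag{A.3}$$

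Also, $\|J-DT\|\le Le$ by (D1).

### A.2. Proof of Theorem 1

Let $M_n(\theta)=P_n\Psi(T\theta)$ and $\rho=\lambda/(8L)$. By (D3), $Le=o(\lambda)$, so $T$ maps the ball $|\theta-\theta_0|\le\rho$ into the ball in (D1). Uniformly on the former ball, with probability tending to one,

$$\|\dot M_n(\theta)-J\|\le(\rho+e)P_nF+\|(D_n-D)T\|+Le\le\lambda/4+o_p(\lambda)\le\lambda/2.$$

Hence $h(\theta)=\theta-J^{-1}M_n(\theta)$ has Lipschitz constant $1/2$ there. Moreover,

$$|h(\theta_0)-\theta_0|\le\lambda^{-1}(|P_n\Psi|+2eP_nF)=O_p(L\lambda^{-1}n^{-1/2})=o_p(\rho).$$

So, with probability tending to one, $h$ maps the ball into itself. By Banach's theorem it has a unique fixed point $\hat\theta_n$, and $|\hat\theta_n-\theta_0|\le2|h(\theta_0)-\theta_0|$. The fixed points of $h$ are the roots of (3). □

### A.3. Proof of Theorem 2

Since $\|J-DT\|=o(\lambda)$, the matrix $DT$ is invertible for large $n$. Its first $p$ rows are $(Q,0)$ by (A.2), so $Q$ is invertible.

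Put $\hat\Delta=T\hat\theta_n-\eta_0=T(\hat\theta_n-\theta_0)+\Delta$. Theorem 1 gives $\|\hat\Delta\|=O_p(L\lambda^{-1}n^{-1/2})$. Expand (3) at $\eta_0$. By (D1) and (A.3),

$$|P_n\Psi+D\hat\Delta|\le|(D_n-D)\hat\Delta|+\tfrac12\|\hat\Delta\|^2P_nF=O_p\Big(\frac{L^2\sqrt N}{\lambda n}+\frac{L^3}{\lambda^2n}\Big)=O_p(\varepsilon_nn^{-1/2}).$$

By (A.2), the first $p$ rows of $P_n\Psi+D\hat\Delta$ are $P_n\psi+Q(\hat\beta_n-\beta_0)$. This proves (4). The function $\psi$ does not depend on $n$ and has finite variance, so the central limit theorem applies.

If the working model is correct, $E(\ell|O)-\psi$ lies in the nuisance tangent space, and $\psi$ is orthogonal to that space by (2). Thus $\psi$ is the efficient score, and $Q=-E\{\psi E(\ell|O)^\top\}=-E(\psi\psi^\top)$. □

### A.4. Proof of Theorem 3

Write $\lambda_{\min}$ for the smallest singular value. By (A.1) and (A.2), $DT$ is block lower triangular, with lower right block

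$$G=E(\phi u^\top),\qquad u=E\{VB(X)/\sigma(X)\mid O\}.$$

Thus $\lambda\le\lambda_{\min}(G)+Le$, and $Le=o(L/N)$ because $q>1$. If $G$ is invertible, then $d=\mathrm{tr}(G^{-1}G)=E(u^\top G^{-1}\phi)$. So in every case

$$d\,\lambda_{\min}(G)\le(E|\phi|^2)^{1/2}(E|u|^2)^{1/2}\le L(E|u|^2)^{1/2}.$$

It remains to show that $E|u|^2\to0$. By (C1), $\mu_O(g)=E\{|V|g(X)/\sigma(X)\mid O\}$ is almost surely a finite, absolutely continuous measure on $[0,1]$. The supports of the $B_j$ shrink uniformly, so

$$|u|^2\le\mu_O(1)\max_j\mu_O(B_j)\to0.$$

Since $|u|^2\le E(V^2|O)/\min\sigma^2$, dominated convergence completes the proof. □

### A.5. Proof of Theorem 4

Below, $C$ denotes constants free of $n$, $H^2$ is the Sobolev space on $[0,1]$, and $p_\eta$ denotes a density. We use three standard facts for knots satisfying (C5).

- **(S1)** Differentiating a piecewise polynomial of bounded degree, piece by piece, multiplies its $L^2$ or supremum norm by at most $CN$ (Markov's inequality).
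- **(S2)** $\|B^\top v\|_2^2\ge|v|^2/(CN)$ [4, 11].
- **(S3)** For $r\ge4$, each $u\in H^2$ is within $CN^{-2}\|u''\|_2$ of $\mathcal S_n$ in $L^2$. The $L^2$ projection $s_0$ of $\sigma\in C^2$ onto $\mathcal S_n$ satisfies $\|(s_0-\sigma)^{(k)}\|_\infty=o(N^{k-2})$ for $k\le2$. This combines the approximation bounds of [11, Chapter 6] with (S1) and the uniform boundedness of the projections in supremum norm [3].

**Step 1: the model and its projections.** Let $f_U(u)=2/\{\pi(1+u^2)^2\}$ and $\kappa(y,x)=1+(x-y)_+$. At $\beta=0$, let $(Y,X)$ have density $c_\kappa\kappa$ on $(-1,1)\times[0,1]$. Set

$$f_{Y|X}(y|x,\beta)=f_{Y|X}(y|x,0)\{1+\beta\omega(y,x)\}$$

for small $\beta$. The function $\omega$ is chosen in Step 2. It is bounded, has bounded $x$-derivatives of each order, and satisfies $E(\omega|X)=0$. Statements at $\beta=0$ about the nuisance spaces do not involve it.

Let $d\mu=f_U(w_1)f_U(w_2)\,dw$ and $d\nu=c_\kappa\,dy\,d\mu$, and put

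$$m(w,x,t)=\prod_{j=1}^2\frac{f_U\{(w_j-x)/t\}}{tf_U(w_j)},\qquad m_j(x)=\{1+\beta\omega(y,x)\}\,\partial_t^{j-1}m(w,x,t)\big|_{t=s(x)}.$$

For $x\in[0,1]$ and $t\in[1/2,2]$, the function $m$ is bounded away from zero, and it and each of its derivatives in $(x,t)$ are bounded, uniformly in $w$. The $\nu$-density of $O$ is $p_\eta=\int\kappa m_1\,dx$.

For $c\in L^2[0,1]$ and $j\in\{1,2,3\}$, define

$$\xi_c(y)=\int\kappa(y,x)c(x)\,dx,\qquad K_j\xi_c=\int\kappa m_jc\,dx.$$

On $(0,1)$ we have $\xi_c''=c$. On $(-1,0)$, $\xi_c$ is affine and determines $c_0=\int c$ and $c_1=\int xc$. The $\xi_c$ are dense in the space $\mathcal H$ of functions in $L^2(-1,1)$ that are affine on $(-1,0)$. Indeed, if $\zeta\in\mathcal H$ and $\int\zeta\kappa\,dy=0$ for all $x$, then two differentiations give $\zeta=0$ on $(0,1)$, and then $\zeta=0$ on $(-1,0)$.

For $u\in H^2$, Taylor's formula gives

$$\int uc\,dx=u(0)c_0+u'(0)c_1+\int_0^1u''(\xi_c-c_0)\,dx.$$

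Apply this to $u(x)=\kappa(y,x)\{m_j(x)-m_j(y_+)\}$, which has no kink. We find that $K_j\xi$ is $m_j(y_+)\xi(y)$ plus an integral operator applied to $\xi$. The kernel is linear in $m_j$. Its $L^2$ norm at each $(y,w)$ is at most $C\|m_j\|_{H^2}$, and its supremum is at most $C\|m_j\|_{C^2}$. Hence $K_j:\mathcal H\to L^2(\nu)$ is bounded and depends smoothly on $\eta\in\mathbb R\times H^2$. As operators on bounded functions, $K_j$ and its adjoint depend smoothly on $\eta\in\mathbb R\times C^2$.

The characteristic function of $f_U$ gives, for $\tau>0$,

$$\int\cos\{\tau(w_1-w_2)\}\,m(w,x,t)\,d\mu=(1+t\tau)^2e^{-2t\tau}.$$

At $t=1$, the right side and its first two $t$-derivatives are $e^{-2\tau}$ times polynomials of degrees 2, 3 and 4. They are therefore linearly independent. So at $\eta=(0,1)$ there are bounded functions $\chi_i(w)$ with $\int\chi_im_j(x)\,d\mu=\mathbf 1(i=j)$ for all $x$. Integrating against $\chi_i$ recovers $\xi_i$ from $\sum_jK_j\xi_j$, whence

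$$\Big\|\sum_{j=1}^3K_j\xi_j\Big\|_2\ge C^{-1}\sum_{j=1}^3\|\xi_j\|_2.\tag{A.4}$$

By continuity, this persists near $(0,1)$.

Let $K=(K_1,K_2)$. The nuisance tangent space, with the constants adjoined, is the range of $p_\eta^{-1}K$, which is closed by (A.4). The projection onto it is

$$\Pi=p_\eta^{-1}KA^{-1}K^*,\qquad A=K^*p_\eta^{-1}K.$$

Define $\Pi_1$ in the same way from $K_1$. Then

$$\psi=(I-\Pi)(\partial_\beta p_\eta/p_\eta),\qquad\phi_b=(I-\Pi_1)(K_2\xi_b/p_\eta),$$

and the coordinates of $\phi$ are the $\phi_{B_l}$. Orthogonality gives (2).

The operator $A^{-1}$ is also bounded in supremum norm. At $\eta=(0,1)$ and $y\in(0,1)$, we have $A\xi(y)=\Omega(y)\xi(y)+O(\|\xi\|_2)$, where $\Omega_{ij}(y)=c_\kappa\int m_i(y)m_j(y)p_\eta^{-1}d\mu$. The functions $\chi_i$ show that $\Omega$ is uniformly positive definite. As $\xi$ is affine on $(-1,0)$,

$$\|\xi\|_\infty\le C(\|A\xi\|_\infty+\|\xi\|_2)\le C\|A\xi\|_\infty.$$

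Invertibility persists nearby, and the same argument applies with $K_1$ alone. Since inversion is smooth, the following hold near $(0,1)$.

- **(P1)** With $\eta$ measured in $\mathbb R\times H^2$, the functions $\psi$ and $\phi_b$ and their $\eta$-derivatives of any fixed order have $L^2(\nu)$ norms at most $C$ and $C\|\xi_b\|_2$, respectively.
- **(P2)** With $\eta$ measured in $\mathbb R\times C^2$, their supremum norms are at most $C$ and $C\|b\|_\infty$, respectively.
- **(P3)** $E_\eta\phi_b^2\ge C^{-1}\|\xi_b\|_2^2$, by (A.4).

**Step 2: the choice of $\omega$ and $\mathcal B$.** Choose a smooth $\sigma_*$, close to 1 in $C^2$, that takes distinct constant values $t_k\to1$ on infinitely many intervals. A sum of rapidly decreasing flat-topped bumps added to 1 will do. Write $\ddot p=\int\kappa m_3\,dx$. At $\eta=(0,\sigma_*)$, put

$$R=(I-\Pi)(\ddot p/p_\eta),\qquad\omega(y,x)=E(R\mid Y=y,X=x)=\int R(y,w)\,m\{w,x,\sigma_*(x)\}\,d\mu.$$

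The function $R$ is bounded, and it is nonzero by (A.4). It is orthogonal to all functions of $X$, so $\omega$ has the properties required in Step 1.

We claim that $\omega\ne0$. For each $y$, the function $\int R(y,w)m(w,x,t)\,d\mu$ is real analytic on $\mathbb R\times(0,\infty)$, because $m$ is rational in $(x,t)$ and is bounded, uniformly in $w$, on a complex neighborhood of each point. If $\omega=0$, then for almost every $y$ this function vanishes on a segment of each line $t=t_k$, and hence identically. Differentiating twice in $t$ gives $ER^2=\int R\ddot p\,d\nu=0$, a contradiction.

The score for $\beta$ is $E(\omega|O)$. Therefore, at $\sigma_*$,

$$\int\psi\ddot p\,d\nu=E(\psi R)=E(\omega R)=E\omega^2>0.$$

Let $\mathcal B$ be a small $C^2$ ball around $\sigma_*$ on which $\int\psi\ddot p\,d\nu>0$. On $\mathcal B$ we have $\mathcal I\equiv E\psi^2=-Q>0$.

**Step 3: proof of (a).** Take $B^\top\gamma_0=s_0$ as in (S3). For $\zeta\in L^2(-1,1)$, we have $\int\zeta\xi_{s_0-\sigma}=\int(s_0-\sigma)u$, where $u=\int\zeta\kappa\,dy$ and $u''=\zeta$. Subtracting a spline from $u$ and using (S3) gives $\|\xi_{s_0-\sigma}\|_2=o(N^{-4})$. Thus

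$$\delta\equiv\|\xi_{s_0-\sigma}\|_2+\|s_0-\sigma\|_2^2=o(N^{-4}).$$

Choose $\rho>0$ with $\delta=o(\rho)$ and $\rho=o(N^{-4})$.

For $\zeta=(\alpha,b)$, put $\|\zeta\|_-=|\alpha|+\|\xi_b\|_2$. On $\mathbb R\times\mathcal S_n$, (S1) gives

$$\|\zeta\|_2\le CN^2\|\zeta\|_-,\qquad\|\zeta\|_{H^2}\le CN^4\|\zeta\|_-.$$

On the ball $\{\eta\in\mathbb R\times\mathcal S_n:\|\eta-T\theta_0\|_-\le\rho\}$, it follows that $\|\eta-\eta_0\|_{H^2}=o(1)$. By Taylor's formula,

$$\|p_\eta-p_{\eta_0}\|_2\le C(\|\eta-\eta_0\|_-+\|\eta-\eta_0\|_2^2)=O(\rho).$$

By (2), the population estimating function is the linear form

$$M(\eta)[\zeta]=\int(\alpha\psi+\phi_b)(\eta)\,(p_{\eta_0}-p_\eta)\,d\nu.$$

At the center of the ball its norm is $O(\delta)=o(\rho)$. Differentiate it in a direction $\zeta'=(\alpha',b')$. By (P1), the term in which the first factor is differentiated is $O(N^4\rho)\|\zeta\|_-\|\zeta'\|_-$. The other term is continuous in $\eta\in\mathbb R\times H^2$. So, uniformly on the ball, the derivative differs by $o(1)\|\zeta\|_-\|\zeta'\|_-$ from

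$$-\{\alpha\alpha'\mathcal I+\alpha'E(\phi_b\omega)+E(\phi_b\phi_{b'})\},\tag{A.5}$$

evaluated at $\eta_0$.

This form is bounded and block triangular. By (P3), its inverse is bounded in $\|\cdot\|_-$, uniformly in $N$. The contraction argument of A.2, in this norm, gives a unique root in the ball. The Jacobian is smooth and invertible throughout the ball, so (C6) holds for each large $N$. Condition (C7) holds because all the functions involved are bounded and $\nu$ is finite. Conditions (C1)–(C3) are immediate.

**Step 4: proof of (b).** We use the classical random-sign construction for quadratic functionals; see, e.g., [1]. Suppose that (4) holds throughout $\mathcal B$. The functions $\sigma\mapsto\Pr_\sigma(\hat\beta_n>0)$ are continuous and converge pointwise to $1/2$. By Baire's theorem, there are $\sigma\in\mathcal B$, a $C^2$ neighborhood $\mathcal U$ of $\sigma$ and an integer $n_0$ such that

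$$\Pr\nolimits_s(\hat\beta_n>0)\le2/3\qquad(s\in\mathcal U,\ n\ge n_0).\tag{A.6}$$

Fix a smooth $b$ supported in $(0,1)$ with $\int b=\int xb=0$ and $\int b^2=1$. Take an integer $k\sim n^{2/17}$, and put $a_n=an^{-1/4}$ and $b_j(x)=b(kx-j+1)$. For $z\in\{-1,1\}^k$, let

$$\sigma_z=\sigma+a_n\sum_{j=1}^kz_jb_j.$$

Since $a_nk^2\to0$, every $\sigma_z$ lies in $\mathcal U$ for large $n$.

The $b_j$ have disjoint supports, so at $\beta=0$ we have exactly $p_{\sigma_z}=\bar p+\sum_jz_j\delta_j$. Here $\bar p$ is the average of $p_{\sigma_z}$ over $z$, and $\delta_j=(p_{\sigma+a_nb_j}-p_{\sigma-a_nb_j})/2$. Taylor's formula and a Riemann sum give, uniformly in $(y,w)$,

$$\delta_j=a_nK_2\xi_{b_j}+O(a_n^3/k),\qquad\bar p=p_\sigma+\tfrac12a^2n^{-1/2}\{\ddot p+o(1)\}.$$

By the two vanishing moments of $b$, the $\xi_{b_j}$ have disjoint supports of length at most $1/k$ and are $O(k^{-2})$. Hence

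$$\Big\|\sum_jv_j\delta_j\Big\|_2\le C(a_nk^{-5/2}+a_n^3k^{-1/2})|v|\le Ca_nk^{-5/2}|v|.$$

The matrix $\Gamma=(\int\delta_i\delta_j/\bar p\,d\nu)$ therefore has norm $O(n^{-1/2}k^{-5})$.

Let $z$ and $z'$ be independent uniform sign vectors. The likelihood ratio of the mixture $E_z\,p_{\sigma_z}^{\otimes n}$ to $\bar p^{\otimes n}$ has second moment

$$E_{z,z'}(1+z^\top\Gamma z')^n\le E_z\exp(n^2|\Gamma z|^2/2)\le\exp\{O(nk^{-9})\}\to1.$$

So the total variation distance between the two laws tends to zero. By (A.6), $\limsup\Pr_{\bar p}(\hat\beta_n>0)\le2/3$.

On the other hand, $\bar p^{\otimes n}$ is a contiguous alternative to $p_\sigma^{\otimes n}$ with score $a^2\ddot p/(2p_\sigma)$. By Le Cam's third lemma [13, Chapter 6], under this alternative the normal limit in (4) is shifted by the covariance of the influence function with that score. Thus

$$\Pr\nolimits_{\bar p}(\hat\beta_n>0)\to\Phi\Big(\frac{a^2}{2\sqrt{\mathcal I}}\int\psi\ddot p\,d\nu\Big),$$

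where $\Phi$ is the standard normal distribution function. This exceeds $2/3$ for large $a$, a contradiction.

**Step 5: proof of (c).** Polynomials are dense in $C^2$, so $\mathcal B$ contains one. For such $\sigma$ we take $T\theta_0=\eta_0$. By (S1), $\|g\|_{C^2}\le CN^2\|g\|_\infty$ on $\mathcal S_n$. Applying (P2) to each of the $d+1$ coordinates of $\Psi$ gives (D1) with $F_n=L_n=CN^{9/2}$. Boundedness justifies differentiation under the integral.

The matrix $J$ represents (A.5). By (S1) and (S2), $\|T\theta\|_-\ge C^{-1}N^{-5/2}|\theta|$, so (D2) holds with $\lambda_n=C^{-1}N^{-5}$. Hence $\varepsilon_n=O(N^{24}n^{-1/2})$. For $N\sim n^{1/49}$ this tends to zero, and (C4) holds with $q=25$. □
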